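\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=165mm,hcentering,vmargin={22mm,27mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,colonequals,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ordo}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rnd}{round}

\title{A short proof of the characterization of neural networks\\ via Boolean networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ahvonen, Heiman and Kuusisto showed that recurrent floating-point neural networks and programs of Boolean network logic simulate each other with small overheads in size and time. We give a short, self-contained proof of both directions. The main observation is that one round of a program can evaluate logarithmically many levels of a circuit. Textbook binary arithmetic therefore performs each floating-point operation, in any base, in a constant number of rounds. One clock construction then serves both translations. The argument also improves the size and delay bounds for the translation into programs.
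\end{abstract}

\section{Introduction}

This article concerns the characterization of neural networks (NNs) by Boolean network logic (BNL), due to Ahvonen, Heiman and Kuusisto \cite[Theorems 5.1 and 5.2]{AHK}. A program of BNL updates finitely many Boolean variables in parallel, each by a propositional formula. An NN updates floating-point numbers at the nodes of an arbitrary directed graph, using weighted sums and piecewise polynomial activation functions. Both run forever, and a translation must reproduce the whole sequence of outputs, slowed down by a factor called the \emph{delay}.

Consider floats in base $\beta$ whose significands and exponents have at most $r$ digits. Take an NN with $N$ nodes, $L$ edges and maximum in-degree $\Delta$, whose activation functions have at most $P$ pieces of order at most $\Omega$, where $\Omega\ge2$. The first half of the characterization provides an equivalent program whose size, number of head predicates and delay are, respectively,
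\begin{equation}\label{old}
\begin{gathered}
\ordo\bigl((NP\Omega+L)(r^4+r^3\beta+r^2\beta^2+r\beta^3)\bigr),\qquad
\ordo\bigl((NP\Omega+L)(r^2\beta+r\beta^2)\bigr),\\
\ordo\bigl(\log\Omega\,(\log r+\log\beta)+\log\Delta\bigr).
\end{gathered}
\end{equation}
We prove the following version, where $w=r\lceil\log\beta\rceil$. It implies \eqref{old} because $\lceil\log\beta\rceil^3=\ordo(\beta)$.

\medskip\noindent
\textbf{Theorem \ref{NNtoBNL}.} \emph{Every such NN has an equivalent program of size $\ordo((NP\Omega+L)w^3+Nw\beta)$, with $\ordo((NP\Omega+L)w^2+Nr\beta)$ head predicates and delay $\ordo(\log r+\log\Omega+\log\Delta)$.}

\medskip
The second half applies to the \emph{regular} activation functions of \cite{AHK}, among which are ReLU and the identity.

\medskip\noindent
\textbf{Theorem \ref{BNLtoNN}.} \emph{Let $\alpha$ be regular. Every program of size $s$ and depth $d$ has an equivalent NN with delay $\ordo(d)$ and $\ordo(s)$ nodes, all of which use $\alpha$.}

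\medskip
One boundary case needs a comment. If an input node or predicate can itself trigger an output, then our simulations may report all outputs one round late. This offset is not mentioned in the two theorems of \cite{AHK}, but Section~\ref{zero} shows that it cannot be avoided. In all other cases there is no offset.

The proof in \cite{AHK} builds nine programs that work on base-$\beta$ digits: three for integer operations, and one each for shifting, normalization, rounding, floating-point addition, floating-point multiplication and piecewise polynomials. Their subprograms are scheduled by counters and conditional rules. A demanding feature of \eqref{old} is that the term $\log\Delta$ allows only a constant number of rounds per addition. We obtain constant time from a general fact instead. By substituting rules into one another, a circuit can be run $k$ times faster, with no new predicates, at the price of a factor $\ordo(2^k)$ in size (Lemma~\ref{unfold}). Taking $k=\lceil\log w\rceil$, it suffices to express each floating-point operation by a bounded number of ordinary integer operations. No subprogram needs scheduling, since we hold the current state fixed until all intermediate values have settled (Lemma~\ref{clock}). The same lemma replaces the fully-open normal form used in \cite{AHK} for the converse.

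\medskip
\textbf{Related work.}
The only earlier proof known to us is that of \cite{AHK}. We take from it the definitions, the cyclic counter, and the weights that turn a neuron into a gate (Lemma~\ref{gates}). Lemma~\ref{clock} is a variant of its simulation of self-feeding circuits. That paper also notes that circuits for integer operations can be plugged into its construction \cite[Corollary 5.4]{AHK}. There each circuit level costs a round, and the floating-point subprograms are still needed.

Our other ingredients are classical. Collapsing bands of a circuit is a standard way to reduce depth; see, e.g., \cite{CSV}. We use carry composition \cite{LF}, carry-save multiplication \cite{Wallace}, division by precomputed reciprocals \cite{GM}, recursive radix conversion \cite{BZ}, and the slowdown transformation of Leiserson and Saxe \cite{LS}. Using neurons as gates goes back to McCulloch and Pitts \cite{MP}. Chiang \cite[Lemma 10]{Chiang} reduces binary floating-point operations to integer ones much as we do in Lemma~\ref{floats}, and Cheng, Huang and Wu \cite[Lemma 2.6]{CHW} give constant-depth circuits for binary addition with directed rounding. These two lemmas state polynomial size bounds without an exponent. Everything we use is proved below.

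\section{Preliminaries}

We write $\log x$ for $\log_2\max\{x,2\}$, and a delay $\ordo(d)$ means $\ordo(1)$ when $d=0$. All implied constants are absolute.

\subsection{Boolean network logic}

Formulae are built from $\top$ and variables by $\neg$ and $\land$, with $\bot$ and $\lor$ as abbreviations. A \textbf{program} has finitely many variables, called \textbf{head predicates} or \textbf{heads}. Each head $X$ has one rule $X\colonminus\varphi$, whose \textbf{body} $\varphi$ is a formula over the heads. The value of $X$ in round $t+1$ is the value of $\varphi$ in round $t$. An \textbf{auxiliary} predicate also has a base rule, which fixes its value in round $0$. The other heads are \textbf{input} predicates, and their values in round $0$ form the input string. The \textbf{size} of a program counts the occurrences of variables, $\top$, $\neg$ and $\land$. Its \textbf{depth} is the greatest nesting depth of $\neg$ and $\land$ in a body.

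\subsection{Outputs and equivalence}

A program has designated \textbf{print} and \textbf{attention} predicates. In each round in which some attention predicate is true, it outputs the string of values of its print predicates. The outputs of NNs are defined similarly in Section~\ref{nn}.

Let $A$ and $B$ be programs or NNs, and let $\sigma$ encode the letters of $A$ as strings of letters of $B$. Then $B$ is \textbf{equivalent} to $A$ with \textbf{delay} $T$ and \textbf{offset} $t_0$ if the following holds for every input $\bx$ of $A$. Whenever $A$ on $\bx$ outputs $\by$ in round $t$, $B$ on $\sigma(\bx)$ outputs $\sigma(\by)$ in round $Tt+t_0$, and it has no other outputs. The offset, called the number of precomputation rounds in \cite{AHK}, is $0$ unless stated otherwise.

Output rounds may alternatively be prescribed by an external function of the input. In that setting one multiplies the prescribed rounds by $T$ and ignores everything we say about attention.

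\section{From circuits to BNL}

This section contains our two general tools. The first speeds up an acyclic computation, and the second iterates it.

\subsection{Blocks and unfolding}

A \textbf{block} is a list of rules in which each body mentions only input variables and earlier heads. Some heads are marked as outputs, so evaluating the rules in order computes a function on bit strings. Input variables have \textbf{height} $0$. The height of a head is one more than the greatest height of a variable in its body (or $1$ if there is none), and the height of a block is the greatest height of a head. Size is measured as for programs. When blocks are composed, sizes and numbers of heads add up, and heights add up along paths. A \textbf{circuit} is a block whose bodies have the form $\top$, $Y$, $\neg Y$ or $Y\land Z$, for variables $Y,Z$. Its heads are called \textbf{gates}.

\begin{lemma}\label{unfold}
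Let $k\ge1$ be an integer. A function computed by a circuit with $G$ gates and height $D$ is also computed by a block with $G$ heads, size $\ordo(2^kG)$ and height at most $\lceil D/k\rceil$.
\end{lemma}
\begin{proof}
Place the gates of height $i$ in band $\lceil i/k\rceil$. In the body of each gate, keep replacing gates of its own band by their original bodies. Heights decrease along these substitutions, so the resulting formula has depth at most $k$ and hence size $\ordo(2^k)$. It mentions only inputs and gates of lower bands.
\end{proof}

\subsection{Iterating a block}

\begin{lemma}\label{clock}
Suppose that a block with $H$ heads, size $S$ and height $D$ computes $f\colon\{0,1\}^n\to\{0,1\}^n$, and let $T=D+2$. There is a program with $\ordo(H+n)$ heads, size $\ordo(S+n)$ and input predicates $X_1,\dots,X_n$ such that, on input $\bx$, the string $X_1\cdots X_n$ equals the iterate $f^t(\bx)$ in round $Tt$, and equals $0^n$ in all rounds not divisible by $T$.
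\end{lemma}
\begin{proof}
Call the inputs of the block $R_1,\dots,R_n$ and its outputs $Y_1,\dots,Y_n$. Add to it the rules
\begin{align*}
C_0&\colonminus C_{T-1}, & C_j&\colonminus C_{j-1}\quad(0<j<T),\\
R_i&\colonminus X_i\lor(R_i\land\neg C_0), & X_i&\colonminus C_{T-1}\land Y_i .
\end{align*}
Initially $C_0$ is true and all other auxiliary predicates are false. Then $C_j$ is true exactly in the rounds congruent to $j$ modulo $T$, so the $X_i$ are false in rounds not divisible by $T$.

Suppose that the $X_i$ spell $\by$ in round $Tt$. Then the $R_i$ spell $\by$ in rounds $Tt+1,\dots,Tt+T$. By induction on $j$, every head of height $j$ in the block has its correct value for the input $\by$ in rounds $Tt+1+j,\dots,Tt+T$. In particular, the $Y_i$ spell $f(\by)$ in round $Tt+1+D=Tt+T-1$, and the $X_i$ do so in round $T(t+1)$. The size bounds hold because $D\le H\le S$.
\end{proof}

\section{Arithmetic with blocks}

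Fix a base $\beta\ge2$ and put $\ell=\lceil\log\beta\rceil$. Whatever the base, we calculate with integers written in binary two's complement.

\subsection{Integer arithmetic}

Call an operation \textbf{$n$-easy} if it has circuits with $\ordo((n\ell)^2)$ gates and height $\ordo(\log(n\ell))$. A bounded number of compositions and case distinctions preserves this property. Let $\len(a)$ be the least $i\ge0$ with $|a|<\beta^i$.

\begin{lemma}\label{integers}
For integer arguments with $|a|,|b|<\beta^n$ and $0\le j\le n$, the test $a<b$ and the operations $a\pm b$, $ab$, $\len(a)$, $\beta^j$ and $\lfloor |a|/\beta^j\rfloor$ are $n$-easy.
\end{lemma}
\begin{proof}
Use words of $W=3n\ell+1$ bits, so that nothing below overflows.

In an addition, each position turns the incoming carry into the outgoing carry by a map $\{0,1\}\to\{0,1\}$, which is described by two bits. Composing these maps in a balanced tree gives any one bit of $a+b$ with $\ordo(W)$ gates and height $\ordo(\log W)$. For $a-b$, complement $b$ and start with carry $1$. Thus a comparison takes $\ordo(W)$ gates, and a whole sum or difference takes $\ordo(W^2)$.

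Modulo $2^W$, the product $ab$ is a sum of $W$ shifted copies of $a$, each masked by a bit of $b$. Three summands can be replaced by two: their bitwise parity, and their bitwise majority shifted by one place. After $W-2$ replacements, made in $\ordo(\log W)$ parallel stages, a single addition remains.

A function that is constant on each of $\ordo(n)$ fixed intervals covering its domain is also easy. Indeed, $\ordo(n)$ comparisons give a membership test for each interval, and each of the $W$ output bits is a balanced disjunction of some of these tests. This covers $\len(a)$, $\beta^j$ and $j\mapsto c_j=\lceil 2^{2n\ell}/\beta^j\rceil$. Finally,
\[
0\le \frac{|a|c_j}{2^{2n\ell}}-\frac{|a|}{\beta^j}\le\frac{|a|}{2^{2n\ell}}<\frac1{\beta^j},
\]
so deleting the last $2n\ell$ bits of $|a|c_j$ leaves $\lfloor|a|/\beta^j\rfloor$.
\end{proof}

\subsection{Floating-point arithmetic}

Fix $p,q\ge1$, and put $r=\max\{p,q\}$, $w=r\ell$ and $E=\beta^q-1$. The \textbf{format} $\cF=\cF(p,q,\beta)$ consists of the integer pairs $(m,e)$ with $|m|<\beta^p$ and $|e|\le E$ such that $|m|\ge\beta^{p-1}$ or $e=-E$. We identify such a \textbf{float} with its value $m\beta^{e-p}$, which determines it, and denote the greatest float by $F_{\max}$. The \textbf{normalized format} $\cF_{\mathsf n}$ omits the floats with $0<|m|<\beta^{p-1}$.

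The operations $x\oplus y$ and $x\otimes y$ return the element of $\cF$ nearest to the exact sum or product, with ties resolved towards an even last digit. In particular, overflow gives $\pm F_{\max}$. When working in $\cF_{\mathsf n}$, a result outside $\cF_{\mathsf n}$ is then replaced by zero. Everything below applies to both formats.

\begin{lemma}\label{floats}
For floats given as pairs of binary integers, $x\oplus y$, $x\otimes y$ and the test $x\le y$ are computed by blocks with $\ordo(w^2)$ heads, size $\ordo(w^3)$ and height $\ordo(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{unfold} with $k=\lceil\log w\rceil$, it suffices to show that the operations are $r$-easy. We express them by a bounded number of case distinctions and operations from Lemma~\ref{integers}, with $n=\ordo(r)$.

We first compute the rounded value $\rnd(M,e)$ of $z=M\beta^{e-p}$, where $|M|<\beta^{2p+1}$ and $|e|\le 2E+p$. If $M=0$, return zero. Otherwise put
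\[
a=|M|\beta^p,\qquad j=\max\{\len(M),\,p-e-E\},\qquad e'=e+j-p .
\]
Then $|z|=(a/\beta^j)\beta^{e'-p}$, where $e'\ge-E$ and $a/\beta^j<\beta^p$. Moreover, $a/\beta^j\ge\beta^{p-1}$ unless $e'=-E$. So, apart from overflow, rounding $|z|$ means rounding $a/\beta^j$ to an integer $m$. If $j>3p+1$, then $a/\beta^j<1/2$ and we return zero. Otherwise let $\mu=\lfloor a/\beta^j\rfloor$ and
\[
m=\begin{cases}\mu+1&\text{if }2a+(\mu\bmod 2)>(2\mu+1)\beta^j,\\ \mu&\text{otherwise.}\end{cases}
\]
Ties are treated correctly, as they occur only for even $\beta$, when $\mu$ has the parity of its last digit. If $m=\beta^p$, replace $(m,e')$ by $(\beta^{p-1},e'+1)$. If now $e'>E$, replace the pair by $(\beta^p-1,E)$. For $\cF_{\mathsf n}$, set $m=0$ if $m<\beta^{p-1}$. Return $(\sgn(M)m,e')$.

Now let $x=(m_1,e_1)$ and $y=(m_2,e_2)$. Then $x\otimes y=\rnd(m_1m_2,\,e_1+e_2-p)$. For the sum, swap the arguments if necessary so that $e_1\ge e_2$. Then
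\[
x\oplus y=\begin{cases}\rnd(m_1\beta^{e_1-e_2}+m_2,\,e_2)&\text{if }e_1-e_2\le p+1,\\ x&\text{otherwise.}\end{cases}
\]
In the second case $e_1>-E$, so $|x|\ge\beta^{e_1-1}$ and every other float is at distance at least $\beta^{e_1-p-1}$ from $x$. As $|y|<\beta^{e_2}\le\frac12\beta^{e_1-p-1}$, the sum does round to $x$.

Finally, floats are ordered in the same way as the integers $m+\sgn(m)(e+E)\beta^p$.
\end{proof}

Programs must read and print floats in the encoding of \cite{AHK}. The \textbf{code} of $(m,e)$ consists of two sign bits ($1$ for non-negative), the $q$ base-$\beta$ digits of $|e|$ and the $p$ base-$\beta$ digits of $|m|$. Each digit is written \textbf{one-hot}, that is, as $\beta$ bits with a single $1$ marking its value.

\begin{lemma}\label{convert}
Codes can be converted to pairs of binary integers, and back, by blocks with $\ordo(w^2+r\beta)$ heads, size $\ordo(w^3+w\beta)$ and height $\ordo(\log r)$.
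\end{lemma}
\begin{proof}
For a single digit, each binary bit is a disjunction of one-hot bits, and each one-hot bit is a conjunction of $\ell$ binary literals. Over all digits this costs $\ordo(r\beta)$ heads, size $\ordo(w\beta)$ and height $1$.

To pass between a non-negative integer and its digits, pad the number of digits to a power of two and halve recursively. A $2n$-digit number $a$ and its halves $a_1,a_0$ determine each other through $a=a_1\beta^n+a_0$ and $a_1=\lfloor a/\beta^n\rfloor$, so both directions are $2n$-easy. This level of the recursion has $\ordo(r/n)$ instances and thus $\ordo(rn\ell^2)$ gates. Summing over $n=1,2,4,\dots$ and including the $r$-easy treatment of signs, we get a circuit with $\ordo(w^2)$ gates and height $\ordo(\log r\log w)$. Apply Lemma~\ref{unfold} with $k=\lceil\log w\rceil$.
\end{proof}

\section{The characterization of general neural networks}

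\subsection{General neural networks}\label{nn}

An iterated sum $\bigoplus$ of floats is evaluated along a complete binary tree, after padding with zeros to the next power of two. A polynomial is evaluated as $\bigoplus_i a_i\otimes x^i$, with the terms in decreasing order of $i$. Here $x^i=x^k\otimes x^{i-k}$ for $i\ge2$, where $k$ is the greatest power of two below $i$. A polynomial of order at most $\Omega$ thus takes $\ordo(\Omega)$ operations, arranged in $\ordo(\log\Omega)$ layers. A \textbf{piecewise polynomial} function divides the format into intervals, its \textbf{pieces}, and applies one polynomial on each.

A \textbf{neural network} is a finite directed graph with ordered nodes; loops are allowed. Each edge $(u,v)$ has a weight $c_{uv}$, and each node $v$ has a bias $b_v$ and a piecewise polynomial activation function $\alpha_v$. In round $0$ the input nodes hold the input and the other nodes hold fixed floats. The later values are
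\[
g_{t+1}(v)=\alpha_v\Bigl(b_v\oplus\bigoplus_{u\to v}g_t(u)\otimes c_{uv}\Bigr).
\]
Some nodes are \textbf{output nodes}, and some are \textbf{attention nodes}, each with a float as its threshold. The network outputs the values of its output nodes in every round in which some attention node has a value greater than or equal to its threshold.

\subsection{From NN to BNL}

In this direction, $\sigma$ maps a float to its code.

\begin{theorem}\label{NNtoBNL}
Let $\cN$ be an NN over $\cF$ or $\cF_{\mathsf n}$ with $N$ nodes, $L$ edges and maximum in-degree $\Delta$, whose activation functions have at most $P$ pieces of order at most $\Omega$, where $\Omega\ge2$. Then $\cN$ has an equivalent program with
\begin{itemize}
\item size $\ordo((NP\Omega+L)w^3+Nw\beta)$,
\item $\ordo((NP\Omega+L)w^2+Nr\beta)$ head predicates, and
\item delay $\ordo(\log r+\log\Omega+\log\Delta)$.
\end{itemize}
The offset is $0$, except that it is $1$ if some input node is an attention node.
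\end{theorem}
\begin{proof}
Describe a state of $\cN$ by the codes of its $N$ values, together with one flag per attention node telling whether the threshold is reached. This takes $\ordo(Nr\beta)$ bits. The following block computes the next description.
\begin{enumerate}
\item Convert the $N$ codes to binary.
\item For each node $v$, compute the argument $x_v$ of $\alpha_v$. This takes $\ordo(N+L)$ floating-point operations in $\ordo(\log\Delta)$ layers.
\item For each $v$ and each piece of $\alpha_v$, evaluate the polynomial at $x_v$ and compare $x_v$ with the endpoints. This takes $\ordo(NP\Omega)$ operations in $\ordo(\log\Omega)$ layers.
\item Obtain each of the $\ordo(w)$ bits of $\alpha_v(x_v)$ by one rule of size $\ordo(P)$. The rule says that, for some piece, $x_v$ lies in the piece and this bit of the polynomial's value is $1$.
\item Compute the flags by at most $N$ comparisons, and convert the new values to codes.
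\end{enumerate}
By Lemmas~\ref{floats} and~\ref{convert}, the size, number of heads and height of this block satisfy the three stated bounds. Apply Lemma~\ref{clock}. Among the $X_i$, keep those coding input nodes as input predicates, and give the others base rules describing the initial state. Those coding output nodes are the print predicates, and the flags are the attention predicates. The $X_i$ describe $g_t$ in round $Tt$ and are false in between, which proves equivalence.

This assumes that the initial flags do not depend on the input, which is so when no input node is an attention node. Section~\ref{zero} covers the remaining case.
\end{proof}

\subsection{From BNL to NN}

Following \cite{AHK}, call an activation function $\alpha$ \textbf{regular} if there are reals $x_0,y_0$ and $\delta,h\ne0$ such that $x_0$ and $x_0+\delta$ are floats, $\alpha(x_0)=y_0-h$, $\alpha(x_0+\delta)=y_0+h$, and one of the following holds.
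\begin{enumerate}
\item With $\kappa=\delta y_0/h$, the numbers $x_0-\delta$, $\delta/h$, $\delta/(2h)$, $\kappa$, $x_0\pm\kappa$, $\kappa\pm\delta$ and $(\kappa\pm\delta)/2$ are floats, and $\alpha(x_0-\delta)=\alpha(x_0)$.
\item $\delta=\pm F_{\max}$, $y_0=-h$ and $|y_0|\ge1/2$.
\end{enumerate}
Bits are encoded by $\sigma(0)=y_0-h$ and $\sigma(1)=y_0+h$. The weights in the next lemma are those of \cite{AHK}.

\begin{lemma}\label{gates}
A single node with a regular activation function can compute copying, negation or conjunction of encoded bits.
\end{lemma}
\begin{proof}
With $\varepsilon=\sgn(y_0)$, choose the pair (weight of each incoming edge, bias) as follows.
\[
\begin{array}{c|ccc}
&\text{copying}&\text{negation}&\text{conjunction}\\\hline
\text{Case 1}&(\delta/h,\ x_0-\kappa)&(-\delta/h,\ x_0+\kappa)&(\delta/(2h),\ x_0-\kappa)\\
\text{Case 2}&(-\varepsilon\delta,\ x_0+\delta)&(\varepsilon\delta,\ x_0)&(-\varepsilon\delta,\ x_0+\delta)
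\end{array}
\]
In Case 1, $(y_0\pm h)\delta/h=\kappa\pm\delta$, and all operations are exact. The argument of $\alpha$ is $x_0+\delta$ when the result should be true, and $x_0$ or $x_0-\delta$ otherwise. In Case 2, $\sigma(1)=0$ and $\varepsilon\sigma(0)\ge1$. Since $|\delta|=F_{\max}$, we have $\sigma(0)\otimes(\pm\varepsilon\delta)=\pm\delta$ and $(-\delta)\oplus(-\delta)=-\delta$. The argument is therefore $x_0+\delta$ when the result should be true, and $x_0$ otherwise.
\end{proof}

\begin{theorem}\label{BNLtoNN}
Let $\alpha$ be regular. Every program $\Lambda$ of size $s$ and depth $d$ has an equivalent NN with delay $\ordo(d)$ and $\ordo(s)$ nodes, all of which use $\alpha$. The offset is $0$, except that it is $1$ if $\sigma(1)<\sigma(0)$ and some input predicate is an attention predicate.
\end{theorem}
\begin{proof}
One round of $\Lambda$ is computed by a circuit with one gate per occurrence of a subformula. It has $\ordo(s)$ gates and height at most $d+1$. Apply Lemma~\ref{clock}, and give the $X_i$ the base rules and roles of the corresponding heads of $\Lambda$. The resulting program $\Lambda'$ is equivalent to $\Lambda$ with delay $T\le d+3$, and it has $\ordo(s)$ heads. After replacing $\top$ by $\neg(C_0\land\neg C_0)$, all its bodies still have depth at most $5$.

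By inserting copy gates, write each body as a tree with exactly six gates on every path from the root to a variable, the lowest being a copy gate. Number these levels $1,\dots,6$ from below. Make each gate a node by Lemma~\ref{gates}, and let each variable be read from the root of its own tree. This gives $\ordo(s)$ nodes. The roots inherit the inputs, initial values and print roles of $\Lambda'$. Every other node starts with the encoded value that it would compute if all variables were false.

Let $\bz_\tau$ be the bit string encoded by the roots in round $\tau$, and let $\bz_\tau$ be all false for $\tau<0$. By induction on $\tau\ge0$, a node of level $i<6$ encodes in round $\tau$ the value of its subformula at $\bz_{\tau-i}$. Hence, for $\tau\ge1$, the string $\bz_\tau$ results from $\bz_{\tau-6}$ by one round of $\Lambda'$. The network thus interleaves six runs of $\Lambda'$: the intended one, and five that start from the all-false state. In those five, every $C_j$ stays false, and so does every $X_i$. Therefore the roots of the $X_i$ encode round $t$ of $\Lambda$ in round $6Tt$, and hold $\sigma(0)$ in all other rounds.

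It remains to choose the attention nodes. If $\sigma(1)>\sigma(0)$, take the roots of the attention predicates, with threshold $\sigma(1)$. If $\sigma(1)<\sigma(0)$, first extend $\Lambda'$ by a head $\overline X_i\colonminus\neg(C_{T-1}\land Y_i)$ for each attention predicate $X_i$, with the opposite initial value. Its root always encodes $\neg X_i$, so we take these roots, with threshold $\sigma(0)$. The opposite initial value is available unless $X_i$ is an input predicate, a case that we treat next.
\end{proof}

\subsection{Outputs in round zero}\label{zero}

We finish the two proofs by giving the constructions with offset $1$, and we show that offset $0$ is in general impossible in these cases.

\smallskip
\textbf{From NN to BNL.}
Comparison of a coded float with a fixed threshold is expressed by a formula of size $\ordo(r\beta)$. To see this, distinguish the four values of the two sign bits. In each case the floats are ordered lexicographically by their digits, with the order of digits reversed in some positions. If any of them reach the threshold, let $c$ be the least one that does. The formula is then $\gamma_1\lor(\eta_1\land(\gamma_2\lor(\eta_2\land\cdots(\gamma_{p+q}\lor\eta_{p+q})\cdots)))$, where $\gamma_i$ says that digit $i$ comes after that of $c$, and $\eta_i$ says that the two are equal.

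Now omit the flags. For each attention node $v$, let $\theta_v$ be this formula applied to the $X_i$ that code $v$, and add an initially false attention predicate $A_v\colonminus C_0\land\theta_v$. Print the $R_i$ in place of the $X_i$. The output of round $t$ then appears in round $Tt+1$, and the bounds are unchanged.

For the impossibility, take a single node that is an input, output and attention node with threshold $F_{\max}$. An equivalent program with offset $0$ would need an attention predicate that is true in round $0$ on the code of $F_{\max}$ and on no other code. An auxiliary predicate is constant in round $0$. An input predicate also fails, because each $1$ in the code of $F_{\max}$ occurs in the same place in the code of $-F_{\max}$ or of $0$.

\smallskip
\textbf{From BNL to NN.}
Let $\sigma(1)<\sigma(0)$. Instead of adding the $\overline X_i$, attach a negation node to the root of each attention predicate, with initial value $\sigma(1)$ and threshold $\sigma(0)$. Attach a copy node to the root of each print predicate. With these as the attention and output nodes, the output of round $t$ appears in round $6Tt+1$.

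For the impossibility, take the program $X\colonminus X$, where $X$ is an input, print and attention predicate. It outputs in round $0$ on input $1$ but not on input $0$. However, raising the input of an NN from $\sigma(1)$ to $\sigma(0)$ cannot cancel an output in round $0$.

\section{Conclusion}

Both directions of the characterization in \cite{AHK} follow from elementary arithmetic and two facts about Boolean rules: a circuit can be unfolded to save rounds, and an acyclic list of rules can be iterated with a single clock. Along the way, floating-point multiplication became a constant-round operation, and in base $2$ the dependence of the size on the precision dropped from $r^4$ to $r^3$. We have not discussed the feedforward variants in \cite{AHK}. The term $\log r$ in our delay comes only from radix conversion, and it would be interesting to remove it in every base while keeping the bound on the number of head predicates.

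\end{document}
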